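# Invisible Concepts: Sharp Limits of Variational $f$-Divergence Unlearning with a Prompt-Blind Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational $f$-divergence unlearning ($f$-DMU) trains a denoiser against a discriminator that receives model outputs but not the prompt. We study what a zero loss in this game certifies when the denoisers are exact Bayes denoisers.

In every dimension $d$, we construct a model with a continuum of prompts whose loss is exactly zero *before any unlearning*. This holds for every $f$ and at all noise levels, even if the discriminator also sees the noisy image and the time step. As $d\to\infty$, the target prompts generate a fixed concept with probability tending to one, and the anchor prompts with probability tending to zero.

Conversely, if the anchor has finite second moments, such invisibility implies two bounds. The mean squared gap between the two denoised images is at most 4 times the prompt-free minimum mean squared error. The target covariance is at most 3 times the anchor covariance. Our example attains both constants as $d\to\infty$.

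For smooth $f$ with $f''(1)>0$, we also give a parametrization in which the unmodified and the erased model are both locally exponentially stable. The local convergence theorem of $f$-DMU therefore cannot be made global. Finally, we prove approximate versions for finitely many prompts and identify discriminator inputs that restore identifiability.

## 1. Introduction

A common way to erase a concept from a diffusion model (DM) is to align its denoiser under a target prompt with the original denoiser under an anchor prompt (Kumari et al., 2023). Novello et al. (2025) measure this alignment with an arbitrary $f$-divergence. Their framework, $f$-DMU, has closed-form losses, which compare the two outputs sample by sample, and a variational loss, in which a discriminator compares their distributions. They present the variational game as a way of minimizing the same conditional divergence. Their main theorem shows that the erased model is a locally exponentially stable equilibrium of this game.

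The discriminator, however, does not receive the prompt, so it compares distributions that are pooled over prompts. For arbitrary functions, pooling clearly loses information. A well-trained DM is much more rigid. Its clean-image prediction is the gradient of a convex function, and its predictions at different noise levels are tied together by the heat equation. This rigidity has real force: with finitely many prompts, exact matching of the pooled input–output laws does imply erasure (Proposition 7). One could therefore hope to extend the local theorem to a global guarantee for exact denoisers.

In this paper, we show that this extension fails, and we find the best constants in two guarantees that survive.

- **Exact invisibility.** With a continuum of prompts, two exact DMs can have the same pooled input–output law at every noise level while generating different images (Theorem 2). The construction rests on a new identity for Gaussian vectors (Theorem 1).
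- **Sharp limits.** For anchors with finite second moments, invisibility bounds the mean squared error (MSE) and the generated covariance with constants 4 and 3. Neither constant can be lowered uniformly in the dimension (Theorem 3).
- **Stable failure.** For smooth $f$, linear parametrizations and a rank condition, the unmodified model attracts the training dynamics (Theorem 4). Training also stays near it on large finite samples of prompts (Theorem 5).
- **One prompt.** Suppose the discriminator sees only the noise level and the predicted noise. Then a single prompt pair in dimension one gives nearly total failure at arbitrarily small loss, for every bounded divergence (Theorem 6).

## 2. Preliminaries

### 2.1 Related Work

**Adversarial unlearning.** DoCo (Wu et al., 2025) feeds a discriminator the one-step denoised samples under the two prompts. Novello et al. (2025) extend its loss to any $f$ and prove local stability by the method of Nagarajan and Kolter (2017). They assume that the conditional distributions agree at the equilibrium, so our results do not contradict their theorem.

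**Limits of marginal matching.** It is well known that matching marginals need not match conditionals. Moriakov et al. (2020) describe the spurious solutions of CycleGAN through measure-preserving maps. Xu et al. (2023) add a conditional term to a marginal diffusion discriminator and show experimentally that it is needed. Recent counterexamples use a partition of the latent space (Bach et al., 2026) or a sign flip (Zhang et al., 2026). Our example is an approximate sign flip. What is new is that it is realized by the Bayes denoisers of fixed data distributions, and that the laws agree exactly at all noise levels.

**Identifiability from denoising.** A recent preprint (arXiv:2612.27963) constructs incongruent distributions with the same minimum mean squared error curve. There, each denoiser is evaluated on its own data, and one number is matched per noise level. Here, both denoisers are evaluated on anchor data, and the whole joint law of input and output is matched.

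### 2.2 Diffusion Models

We use variance-exploding coordinates; other conventions differ by a rescaling. For a law $\pi$ on $\mathbb R^d$ and $\sigma>0$, let $\pi_\sigma$ be the density of $\pi*\mathcal N(0,\sigma^2I)$. The exact noise predictor is
$$\epsilon_\pi(x,\sigma)=-\sigma\nabla\log\pi_\sigma(x)=\frac{x-m_\pi(x)}{\sigma},$$
where $m_\pi(x)$ is the posterior mean of the clean image. The posterior covariance is $\sigma^2\nabla m_\pi(x)$. An ideal sampler driven by $\epsilon_\pi$ generates $\pi$.

An *instance* consists of a random prompt pair $\theta=(\mathbf c,\mathbf c^*)$, anchor laws $p_\theta$ and target laws $q_\theta$. The pooled laws are $P=\mathbb E\,p_\theta$ and $Q=\mathbb E\,q_\theta$. As in $f$-DMU, both denoisers are queried at noised anchor images:
$$X=Z+\sigma\xi,\qquad Z\sim p_\theta,\quad \xi\sim\mathcal N(0,I),$$
$$\Phi=\epsilon_{p_\theta}(X,\sigma),\qquad \hat\Phi_0=\epsilon_{q_\theta}(X,\sigma).$$
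Unlearning starts from $\hat\Phi=\hat\Phi_0$ and aims at $\hat\Phi=\Phi$. We write
$$\mathrm{mmse}_P(\sigma)=\mathbb E|Z-\mathbb E[Z\mid X]|^2$$
for the best denoising error without the prompt.

### 2.3 $f$-Divergence

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and let $f^*$ be its Fenchel conjugate. The noise level is drawn from a schedule, independently of $\theta$. A *prompt-blind* discriminator receives
$$Y=h(\sigma,X,\Phi,\zeta)\qquad\text{or}\qquad\hat Y=h(\sigma,X,\hat\Phi,\zeta),$$
where $h$ is measurable and $\zeta$ is independent noise. This covers the predicted noise, the next sample $\mathbf x_{t-1}$, and the full transition $(t,\mathbf x_t,\mathbf x_{t-1})$. The variational loss, equation (6) of Novello et al., is
$$\mathcal L_f(\hat\Phi)=\sup_T\big\{\mathbb E\,T(Y)-\mathbb E f^*(T(\hat Y))\big\}.\tag{1}$$

A constant $T\in\partial f(1)$ gives the value zero, so $\mathcal L_f\ge0$. Since $f^*(y)\ge y$, we have $\mathcal L_f=0$ whenever $Y$ and $\hat Y$ have the same law.

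The divergence is *bounded* if $C_f=f(0)+\lim_{y\to\infty}f(y)/y$ is finite, as it is for squared Hellinger and Jensen–Shannon. In that case we have the standard bound
$$\mathcal L_f(\hat\Phi)\le D_f(\mathrm{Law}\,Y\,\|\,\mathrm{Law}\,\hat Y)\le C_f\,\mathrm{TV}(\mathrm{Law}\,Y,\mathrm{Law}\,\hat Y).\tag{2}$$

## 3. Invisible Concepts

**Definition.** An instance is *invisible at level $\sigma$* if $(X,\Phi)$ and $(X,\hat\Phi_0)$ have the same law.

If an instance is invisible at all levels, then $\mathcal L_f(\hat\Phi_0)=0$ for every $f$, every schedule and every prompt-blind discriminator. The unmodified model is then a global minimizer of (1).

To handle all levels together, we use the scale-invariant weights $|w|^k$. Let $\gamma$ be the standard Gaussian density, and for $k\ge 0$ define
$$H_k(x)=\int|w|^k\gamma(x-w)\,dw,\qquad\Psi_k(x)=\nabla\log H_k(x)=\psi_k(|x|)\frac{x}{|x|}.$$
Each $\Psi_k$ is bounded, so no single exponent gives a Gaussian output. A suitable random exponent does.

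**Theorem 1.** *For every $d\ge1$ there is a probability law $\mu_d$ on $(0,\infty)$ with the following property. If $\kappa\sim\mu_d$ and $G\sim\mathcal N(0,I_d)$ are independent, then $\Psi_\kappa(G)\sim\mathcal N(0,I_d)$.*

Fix $v>0$ and $\tau\ge0$. Index the prompt pairs by $\theta=(u,\kappa)$, where $u\sim\mathcal N(0,vI)$ and $\kappa\sim\mu_d$ are independent. Set
$$p_\theta=\mathcal N(u,\tau^2I),\qquad q_\theta=\pi_\theta*\mathcal N(0,\tau^2I),\qquad\pi_\theta(dz)\propto|z-u|^\kappa e^{-|z|^2/(2v)}dz.\tag{3}$$
The anchor prompt asks for the image $u$, while the target prompt pushes the generation away from $u$.

**Theorem 2.** *The instance (3) is invisible at every $\sigma>0$. For $\tau=0$, the following also hold.*

*(a) There is a positive $\rho_d\in[1-1/d,\,1]$ such that, for all $\sigma$,*
$$\mathbb E|\hat\Phi_0-\Phi|^2=(2+2\rho_d)\,\frac{\mathrm{mmse}_P(\sigma)}{\sigma^2},\qquad\mathrm{Cov}\,Q=(2+\rho_d)\,\mathrm{Cov}\,P.$$

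*(b) The set $A=\{z:|z|^2>3dv/2\}$ satisfies $P(A)\to0$ and $Q(A)\to1$ as $d\to\infty$.*

By (b), the failure is more than a permutation of prompts. In high dimension, a classifier that ignores the prompt recognizes the concept from one generated image. Yet no prompt-blind discriminator in the training game has any advantage.

## 4. Theoretical Analysis

### 4.1 What Zero Loss Certifies

**Theorem 3.** *Consider any instance in which $P$ has finite second moments.*

*(a) If it is invisible at level $\sigma$, then $\mathbb E|\hat\Phi_0-\Phi|^2\le4\,\mathrm{mmse}_P(\sigma)/\sigma^2$.*

*(b) If it is invisible along a sequence $\sigma_n\to\infty$, then $P$ and $Q$ have the same mean, and $\mathrm{Cov}\,Q\preceq3\,\mathrm{Cov}\,P$.*

Theorem 2 achieves at least $4-2/d$ and $3-1/d$, so both constants are optimal. For comparison, the denoiser of $P$, which ignores the prompt, has MSE at most $\mathrm{mmse}_P(\sigma)/\sigma^2$ with respect to $\Phi$. A global minimizer of the variational loss can be almost four times worse.

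### 4.2 Local Convergence Analysis

Consider the instance (3), with $t$ uniform on a finite schedule. Let the discriminator input be
$$Y=\alpha_tX+\beta_t\Phi+\eta_t\zeta,\qquad\beta_t\ne0,\quad\zeta\sim\mathcal N(0,I).\tag{4}$$
This includes the predicted noise, the predicted clean image and $\mathbf x_{t-1}$. Parametrize the two players by
$$\hat\Phi_\phi=\hat\Phi_0+\sum_{j=1}^n\phi_jU_j(\theta,X,t),\qquad T_\omega=f'(1)+\omega^\top g.$$
We assume $\mathbb E|U_j|^2<\infty$. The features $g_1,\dots,g_m$ are linearly independent bounded $C^2$ functions with bounded first and second derivatives.

Let $\hat Y_\phi$ be (4) with $\hat\Phi_\phi$ in place of $\Phi$. The training dynamics are
$$\dot\phi=-\nabla_\phi\mathcal J,\qquad\dot\omega=\nabla_\omega\mathcal J,\qquad\mathcal J(\phi,\omega)=\mathbb E\,T_\omega(Y)-\mathbb Ef^*(T_\omega(\hat Y_\phi)).\tag{5}$$

**Theorem 4.** *Let $f$ be $C^2$ near $1$ with $f''(1)>0$. The unmodified model $(\phi,\omega)=(0,0)$ is an equilibrium of (5), with Jacobian*
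$$\begin{pmatrix}0&-\mathbf K_{TP}\\ \mathbf K_{TP}^\top&\mathbf K_{TT}\end{pmatrix},\qquad\mathbf K_{TP}=-\nabla_\phi\mathbb E\,g(\hat Y_\phi)^\top\Big|_{\phi=0},\qquad\mathbf K_{TT}=-\frac{\mathbb E[g(Y)g(Y)^\top]}{f''(1)}.$$
*It is locally exponentially stable if $\mathbf K_{TP}$ has full row rank.*

*The rank condition holds when $n=1$, $U_1=\Phi-\hat\Phi_0$ and $g_1(y)=e^{-|y|^2/2}$. In that case the erased model $(1,0)$ is locally exponentially stable as well.*

The Jacobian has the block form that Novello et al. find at the erased model. In the last case of the theorem, the only trainable direction points straight at the correct solution, and training still returns to the unmodified model.

### 4.3 Finitely Many Prompts

**Theorem 5.** *In the setting of Section 4.2, replace the law of $\theta$ by the empirical law of $N$ independent draws. The following hold almost surely.*

*(a) Suppose all $\eta_t>0$, and let the discriminator be an arbitrary function of $(t,X,Y)$. Then $\mathcal L_f(\hat\Phi_0)\to0$ as $N\to\infty$ for every bounded divergence. The MSE, $P(A)$ and $Q(A)$ converge to their population values.*

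*(b) Suppose $f$ is as in Theorem 4 and $\mathbf K_{TP}$ has full row rank. For every $\delta>0$ and all sufficiently large $N$, the trajectory started at $(0,0)$ satisfies $|\phi|\le\delta$ for all time.*

### 4.4 Discriminators That See Only the Predicted Noise

If the discriminator does not see $X$, the covariance bound of Theorem 3 disappears.

**Theorem 6.**

*(a) Let $d\ge1$, $\tau\ge0$ and $R_0,\delta>0$. There is an instance with $p_\theta=\mathcal N(0,\tau^2I)$ for all $\theta$, such that $\Phi$ and $\hat\Phi_0$ have the same law at every level and $Q(|z|\le R_0)<\delta$.*

*(b) For every $\delta>0$ there are a single pair $p,q$ of laws on $\mathbb R$ and a set $A$ such that $p(A)<\delta$, $q(A)>1-\delta$ and*
$$\sup_{\sigma>0}\mathrm{TV}(\mathrm{Law}\,\Phi,\mathrm{Law}\,\hat\Phi_0)\le\delta.$$

In (b), a discriminator that sees the noise level and the predicted noise has loss at most $C_f\delta$, on every schedule. Giving it the prompt does not help, since there is only one prompt pair.

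### 4.5 Restoring Identifiability

**Proposition 7.** *Fix $\sigma>0$, and let $\hat\Phi$ be a measurable function of $(\theta,X)$. Each of the following implies $\hat\Phi=\Phi$ almost surely.*

*(a) $(\theta,X,\hat\Phi)$ and $(\theta,X,\Phi)$ have the same law.*

*(b) $(\xi,\hat\Phi)$ and $(\xi,\Phi)$ have the same law.*

*(c) $(X,X',\hat\Phi)$ and $(X,X',\Phi)$ have the same law, where $X'$ is a conditionally independent copy of $X$ given $\theta$.*

*(d) $\theta$ takes finitely many values, $\hat\Phi=\epsilon_{q_\theta}(X,\sigma)$ for some laws $q_\theta$, and $(X,\hat\Phi)$ and $(X,\Phi)$ have the same law.*

Thus exact invisibility ends once the discriminator of Theorem 2 also receives the prompt, the true noise, or one more noisy image from the same prompt. Part (d) shows that Theorem 2 needs infinitely many prompts. By Theorem 5(a), for bounded divergences and sampled transitions, no quantitative guarantee holds uniformly in the number of prompts.

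## 5. Conclusions

With a prompt-blind discriminator, zero variational loss does not certify erasure, for any $f$, even when the denoisers are exact. Invisibility limits the MSE and the covariance only by the sharp factors 4 and 3. The cause is the input of the discriminator, and small additions to that input restore identifiability. The closed-form losses of $f$-DMU compare outputs prompt by prompt and are not affected.

Our examples are constructed, and the hidden concept is a change of spread. We do not claim that a given pretrained model contains such a concept. The results for finitely many prompts give no rate in $N$.

## Impact Statement

This work is theoretical. It cautions against using a small discriminator loss as evidence that harmful content has been removed.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $R=|G|$, and let $\chi$ denote both its law and its density, so $\chi(r)\propto r^{d-1}e^{-r^2/2}$. Let $\chi^{(k)}$ be the law of $\psi_k(R)$. We show that each $\chi^{(k)}$ has an increasing likelihood ratio with respect to $\chi$ on its support. This lets us write $\chi$ as a mixture of these laws.

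Define the probability measure
$$\nu_{k,x}(dw)\propto|w|^k\gamma(w-x)\,dw.$$
Differentiation under the integral shows that
$$\nu_{k,x}\text{ has mean }x+\Psi_k(x)\text{ and covariance }I+\nabla\Psi_k(x)\succ0.\tag{6}$$

The function $t^{k/2}H_k(x/\sqrt t)=\mathbb E|x+\sqrt t\,G|^k$ solves $\partial_t=\frac12\Delta$. At $t=1$ this gives $\Delta H_k+x\cdot\nabla H_k=kH_k$. Put $a=\sqrt{d-1}$. The odd analytic function $\psi=\psi_k$ then satisfies
$$\psi'+\frac{a^2}{r}\psi+\psi^2+r\psi=k.\tag{7}$$

Fix $k>0$. Letting $r\to0$ gives $\psi'(0)=k/d>0$. At a first positive zero of $\psi$ we would have $\psi'=k>0$, which is impossible. Hence $\psi>0$ on $(0,\infty)$. By (7), $(e^{r^2/2}\psi)'\le ke^{r^2/2}$, so
$$0<\psi_k(r)\le k\,e^{-r^2/2}\int_0^re^{y^2/2}dy\longrightarrow0\quad\text{as }r\to\infty.\tag{8}$$

Set
$$B=1+\psi',\qquad D=\frac1r-\frac{\psi'}{\psi}.$$
By (6), $B$ is the variance of $\nu_{k,x}$ in the direction of $x$, so $B>0$.

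**Lemma A.1.** *On $(0,\infty)$ we have $D>0$ and $B>aD$.*

*Proof.* Differentiating (7) gives
$$\psi''=-a^2\Big(\frac{\psi'}r-\frac\psi{r^2}\Big)-2\psi\psi'-\psi-r\psi'.\tag{9}$$
Using $r\psi'=\psi(1-rD)$, we obtain
$$B'=\frac\psi r\big[(a^2+r^2)D-2rB\big],\qquad D'=D^2-\frac{2+a^2+r^2}{r}D+2B.\tag{10}$$

The function $D=-(\log(\psi/r))'$ is odd and analytic near zero, and (10) gives $(d+2)D'(0)=2B(0)>0$. At a first positive zero of $D$ we would have $D'=2B>0$, which is impossible. Thus $D>0$. This proves the lemma for $d=1$, where $a=0$.

Let $d\ge2$, so that $a\ge1$. We first claim that $D<2/r$. This holds near zero. At a first point of equality, $\psi'=-\psi/r<0$, so $B<1$. Then (10) gives
$$D'=-\frac{2a^2}{r^2}-2+2B<-\frac2{r^2}=\Big(\frac2r\Big)'.$$
So $D$ cannot reach $2/r$ from below, and the claim follows.

Finally, $B>aD$ holds near zero. At a first point of equality, (10) gives
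$$B'=\frac\psi rD(a-r)^2\ge0,\qquad D'=D\Big[D-\frac2r-\frac{(a-r)^2}r\Big]<0.$$
Then $(B-aD)'>0$ at that point, a contradiction. ∎

Let $\bar\psi(k)=\max_r\psi_k(r)$.

**Lemma A.2.** *For $k>0$, the law $\chi^{(k)}$ is absolutely continuous and supported on $[0,\bar\psi(k)]$. The ratio $d\chi^{(k)}/d\chi$ is positive and increasing on $(0,\bar\psi(k))$.*

*Proof.* At a critical point of $\psi$ we have $B=1$ and $D=1/r$. Lemma A.1 gives $r>a$, and (10) gives $\psi''=\psi(a^2/r^2-1)<0$. So every critical point is a strict local maximum. Together with (8), this shows that there is exactly one.

Each $y\in(0,\bar\psi(k))$ therefore has two preimages $r_\pm(y)$, and
$$\frac{d\chi^{(k)}}{d\chi}(y)=\lambda(r_-(y))+\lambda(r_+(y)),\qquad\lambda(r)=\frac{\chi(r)}{\chi(\psi(r))\,|\psi'(r)|}.$$
By (9),
$$\begin{aligned}\psi'\,(\log\lambda)'&=\Big(\frac{a^2}r-r\Big)\psi'-\Big(\frac{a^2}\psi-\psi\Big)\psi'^2-\psi''\\&=\psi(1+\psi')^2-a^2\psi\Big(\frac1r-\frac{\psi'}\psi\Big)^2\\&=\psi\,(B^2-a^2D^2).\end{aligned}$$
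This is positive by Lemma A.1. Hence, on both branches,
$$\frac d{dy}\log\lambda(r_\pm(y))=\frac{(\log\lambda)'}{\psi'}>0.\qquad∎$$

**Dependence on $k$.** The function $\psi_k(r)$ is jointly continuous in $(k,r)$, and $\psi_0=0$. By (8), $\bar\psi$ is continuous on $[0,\infty)$ with $\bar\psi(0)=0$. Since $D>0$ means $\psi'<\psi/r$, equation (7) gives $k\le(d/r+r)\psi+\psi^2$. Therefore
$$\psi_k(r)\to\infty\quad\text{as }k\to\infty,\text{ for each }r>0.\tag{11}$$
In particular, $\bar\psi$ takes every positive value.

**Matching on a grid.** Fix an integer $n$. For $1\le i,j\le n^2$, choose $k_j$ with $\bar\psi(k_j)=j/n$, and put
$$I_i=\Big(\frac{i-1}n,\frac in\Big],\qquad A_{ij}=\frac{\chi^{(k_j)}(I_i)}{\chi(I_i)}.$$
By Lemma A.2, $A_{ij}=0$ for $i>j$, and $0<A_{1j}\le\dots\le A_{jj}$.

Solve the triangular system $\sum_{j\ge i}A_{ij}w_j=1$, starting from the last row. Clearly $w_{n^2}>0$. If $w_j\ge0$ for all $j>i$, then
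$$A_{ii}w_i=1-\sum_{j>i}A_{ij}w_j\ge1-\sum_{j>i}A_{i+1,j}w_j=0.$$
(This is the positivity argument familiar from renewal equations.)

So $\mu^n=\sum_jw_j\delta_{k_j}$ is a nonnegative measure. The mixture $\int\chi^{(k)}\mu^n(dk)$ is concentrated on $(0,n]$ and agrees with $\chi$ on every $I_i$. It therefore converges weakly to $\chi$, and the total mass of $\mu^n$ is $\chi((0,n])\to1$.

**Passing to the limit.** Fix an integer $y\ge1$. By (11) there is $k_0$ such that $\chi^{(k)}((y,\infty))\ge1/2$ for all $k\ge k_0$. Hence
$$\mu^n([k_0,\infty))\le2\chi((y,\infty))\quad\text{for all }n.$$
The sequence is tight, so a subsequence converges weakly to a probability law $\mu_d$ on $[0,\infty)$.

The map $k\mapsto\chi^{(k)}$ is weakly continuous, so $\int\chi^{(k)}\mu_d(dk)=\chi$. Since $\chi^{(0)}=\delta_0$ and $\chi$ has no atom, $\mu_d(\{0\})=0$.

Thus $\psi_\kappa(R)\sim\chi$. The direction $G/R$ is uniform and independent of $(\kappa,R)$, so $\Psi_\kappa(G)\sim\mathcal N(0,I)$. ∎

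### A.2 Proof of Theorem 2

**Invisibility.** Put
$$\ell^2=\sigma^2+\tau^2,\qquad\bar X=\frac{v}{v+\ell^2}X,\qquad s^2=\frac{v\ell^2}{v+\ell^2},\qquad G=\frac{\bar X-u}s.$$
Since $X$ is $u$ plus independent $\mathcal N(0,\ell^2I)$ noise, $G$ is standard Gaussian, and $X,G,\kappa$ are independent.

The noisy target density is $\pi_\theta*\mathcal N(0,\ell^2I)$. The posterior of $\pi_\theta$ given $X$ at level $\ell$ is proportional to
$$|z-u|^\kappa e^{-|z-\bar X|^2/(2s^2)}.$$
Under this posterior, $(z-u)/s$ has law $\nu_{\kappa,G}$. By (6), the posterior mean is $u+s(G+\Psi_\kappa(G))=\bar X+s\Psi_\kappa(G)$. For the anchor, the corresponding mean is $u=\bar X-sG$. Therefore
$$\Phi=\frac\sigma{\ell^2}\big(X-\bar X+sG\big),\qquad\hat\Phi_0=\frac\sigma{\ell^2}\big(X-\bar X-s\Psi_\kappa(G)\big).\tag{12}$$
By Theorem 1, each of $G$ and $-\Psi_\kappa(G)$ is standard Gaussian and independent of $X$. This proves invisibility.

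**Part (a).** Let $R=|G|$, $S=\psi_\kappa(R)$ and $\rho_d=\mathbb E[RS]/d>0$. Both $R$ and $S$ have law $\chi$, so $\rho_d\le1$.

Watson's (1959) inequality states that $\Gamma(y+1)/\Gamma(y+\frac12)\ge\sqrt{y+\frac14}$ for $y\ge0$. With $y=(d-1)/2$, it gives $(\mathbb ER)^2\ge d-\frac12$, that is, $\mathrm{Var}\,R\le\frac12$. Hence
$$\mathbb E[RS]\ge(\mathbb ER)^2-\mathrm{Var}\,R\ge d-1.$$

For $\tau=0$ we have $P=\mathcal N(0,vI)$ and $\mathrm{mmse}_P(\sigma)=ds^2$. By (12), $|\hat\Phi_0-\Phi|=s(R+S)/\sigma$. This gives the first identity.

For the second, draw $z\sim\pi_\theta$, and now let $G=-u/\sqrt v$, with $R$ and $S$ defined accordingly. Given $\theta$, the vector $w=(z-u)/\sqrt v$ has law $\nu_{\kappa,G}$. Put $y=z/\sqrt v=w-G$. By (6) and Gaussian integration by parts,
$$\mathbb E|y|^2=\mathbb E|\Psi_\kappa(G)|^2+d+\mathbb E\,\mathrm{div}\,\Psi_\kappa(G)=2d+\mathbb E[RS].$$
The integration by parts is done at fixed $\kappa$. It is valid because $\Psi_\kappa$ is bounded and the eigenvalues of $\nabla\Psi_\kappa$ lie in $(-1,\kappa/d]$. Since $Q$ is invariant under orthogonal maps, $\mathrm{Cov}\,Q=(2+\rho_d)vI$.

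**Part (b).** Chebyshev's inequality gives $P(A)\le8/d$. For $Q$, split $y$ into its coordinate $y_\parallel$ along $G$ and its orthogonal part $y_\perp$.

Given $\theta$, the coordinate $y_\parallel$ has mean $S$ and variance $1+\psi_\kappa'(R)\le1+S/R$. Both $R/\sqrt d$ and $S/\sqrt d$ tend to one in probability. Hence so does $y_\parallel^2/d$.

Given $\theta$ and $y_\parallel$, the density of $y_\perp$ is the standard Gaussian density times an increasing function of $|y_\perp|$. So $|y_\perp|^2$ stochastically dominates a chi-square variable with $d-1$ degrees of freedom. It follows that $\Pr(|y|^2>3d/2)\to1$. ∎

### A.3 Proof of Theorem 3

Let
$$M=m_{p_\theta}(X)=\mathbb E[Z\mid X,\theta],\qquad\hat M=m_{q_\theta}(X),\qquad\bar M=\mathbb E[Z\mid X].$$
Invisibility says that $(X,M)$ and $(X,\hat M)$ have the same law.

**Part (a).** Since $\bar M$ is a function of $X$,
$$\mathbb E|\hat M-\bar M|^2=\mathbb E|M-\bar M|^2\le\mathrm{mmse}_P(\sigma).$$
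The triangle inequality in $L^2$ and the identity $\sigma(\hat\Phi_0-\Phi)=M-\hat M$ give the claim.

**Part (b).** Translate the instance so that $\mathbb EZ=0$. Fix a unit vector $e$, and write a subscript $e$ for the coordinate along it. Let $V$ and $\hat V$ be the posterior variances along $e$ under $p_\theta$ and $q_\theta$. Then $\hat V=\sigma^2\partial_e\hat M_e\ge0$.

For a standard normal $\xi_e$ and a nondecreasing $C^1$ function $F$ with $\mathbb EF(\xi_e)^2<\infty$, Tonelli's theorem gives $\mathbb EF'(\xi_e)=\mathbb E[\xi_eF(\xi_e)]$. Apply this conditionally on $\theta$, $Z$ and the other coordinates of $\xi$:
$$\mathbb E\hat V=\mathbb E[(X_e-Z_e)\hat M_e]=\mathbb E[(X_e-M_e)\hat M_e].$$
In the same way, $\mathbb EV=\mathbb E[(X_e-M_e)M_e]$. Invisibility gives $\mathbb E[X_e\hat M_e]=\mathbb E[X_eM_e]$ and $\mathbb E\hat M_e^2=\mathbb EM_e^2$. Hence
$$\mathbb E\hat V-\mathbb EV=\mathbb EM_e^2-\mathbb E[M_e\hat M_e]\le2\,\mathbb EM_e^2.$$

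Draw $Z'$ from the posterior of $q_\theta$ given $X$. Then $\mathbb EZ'=\mathbb E\hat M=0$, and
$$\mathbb E(Z'_e)^2=\mathbb E\hat M_e^2+\mathbb E\hat V\le\mathbb EZ_e^2+2\,\mathbb EM_e^2\le3\,\mathbb EZ_e^2.\tag{13}$$

Fix $(\theta,Z,\xi)$. The density of this posterior with respect to $q_\theta$ is proportional to
$$\exp\Big(\frac{\langle Z+\sigma\xi,z\rangle}{\sigma^2}-\frac{|z|^2}{2\sigma^2}\Big).$$
This tends to one pointwise as $\sigma\to\infty$, and it is at most $\exp(|Z/\sigma+\xi|^2/2)$. By dominated convergence, the law of $Z'$ tends to $Q$ in total variation.

By Fatou's lemma, the bound (13) passes to $Q$. It also gives uniform integrability of $Z'$, so $Q$ has mean zero. ∎

### A.4 Proof of Theorem 4

Near $f'(1)$, the conjugate $f^*$ is $C^2$. At that point its first derivative is $1$ and its second derivative is $1/f''(1)$. By the assumptions on $g$ and $U_j$, the function $\mathcal J$ is $C^2$ for small $\omega$. For all $\phi$,
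$$\mathcal J(\phi,0)=0,\qquad\nabla_\omega\mathcal J(\phi,0)=\mathbb Eg(Y)-\mathbb Eg(\hat Y_\phi).$$
By Theorem 2, $Y$ and $\hat Y_0$ have the same law. So $(0,0)$ is an equilibrium, and differentiating once more gives the stated Jacobian.

By (12), $Y$ is a nondegenerate Gaussian given $t$. The features are continuous and linearly independent, so $\mathbf K_{TT}\prec0$.

The stability argument is that of Nagarajan and Kolter (2017). Let $(y_1,y_2)$ be a complex unit eigenvector of the Jacobian, with eigenvalue $\lambda$. Then
$$\mathrm{Re}\,\lambda=y_2^*\mathbf K_{TT}y_2\le0.$$
Equality forces $y_2=0$, and then $\mathbf K_{TP}^\top y_1=0$. Full row rank excludes this. So the Jacobian is Hurwitz, and the equilibrium is locally exponentially stable.

Now let $n=1$ and $U_1=\Phi-\hat\Phi_0$. By (12), given $t$,
$$\hat Y_\phi=N_t-b_t\big[(1-\phi)S-\phi R\big]\frac GR.$$
Here $b_t\ne0$, and $N_t$ is a centered isotropic Gaussian vector, possibly zero, independent of $(G,\kappa)$. Integrating out $N_t$ gives constants $c_t,c_t'>0$ with
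$$\mathbb Eg_1(\hat Y_\phi)=\mathbb E\Big[c_t\exp\big(-c_t'[(1-\phi)S-\phi R]^2\big)\Big].$$

The derivative of the square is $-2S(S+R)<0$ at $\phi=0$, so $\mathbf K_{TP}\ne0$. At $\phi=1$ it is $2R(S+R)>0$. Since $\hat Y_1=Y$, the same argument shows that $(1,0)$ is locally exponentially stable. ∎

### A.5 Proof of Theorem 5

We use Mourier's strong law: averages of i.i.d. integrable random elements of a separable Banach space converge in norm, almost surely, to their mean.

**Part (a).** Given $\theta$, both $(t,X,Y)$ and $(t,X,\hat Y_0)$ have densities, because $\eta_t>0$. Their difference is a bounded random element of $L^1$. Its mean is zero by Theorem 2. The strong law shows that the total variation distance between the empirical mixtures tends to zero, and (2) gives the claim. The remaining statements follow from the scalar strong law.

**Part (b).** Let $F$ be the vector field in (5). Its Jacobian at the origin is Hurwitz, so it has a positive definite quadratic Lyapunov function $W$. Choose $c>0$ small enough that the ellipsoid $\{W\le c\}$ lies in $\{|\phi|\le\delta\}$ and in the region where $\mathcal J$ is $C^2$, and that $\nabla W\cdot F<0$ on its boundary.

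The empirical field $F_N$ is an average of i.i.d. integrable continuous functions on this ellipsoid. By the strong law, $F_N\to F$ uniformly. So $\nabla W\cdot F_N<0$ on the boundary for all large $N$, and a trajectory started at the origin cannot leave. ∎

### A.6 Proof of Theorem 6

**Part (a).** In (3), translate both $p_\theta$ and $q_\theta$ by $-u$. The anchor becomes $\mathcal N(0,\tau^2I)$. The variables $\Phi$ and $\hat\Phi_0$ do not change, so they still have the same law.

The new $Q$ is the law of $\sqrt v\,w$ plus independent $\mathcal N(0,\tau^2I)$ noise, where $w\sim\mathbb E\,\nu_{\kappa,G}$. The law of $w$ has a density and does not depend on $v$. Hence $Q(|z|\le R_0)\to0$ as $v\to\infty$.

**Part (b).** We turn finitely many prompts into distant modes of one prompt. For a nonzero subprobability measure $\pi$ on $\mathbb R$, define
$$F_\pi=-(\log(\pi*\gamma))',\qquad\Lambda(\pi)=\mathrm{Law}\,F_\pi(G),\quad G\sim\mathcal N(0,1).$$
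Multiplying $\pi$ by a positive constant does not change $\Lambda(\pi)$. The next lemma is a case of a standard continuity principle for image measures (see Davydov et al., 1998).

**Lemma A.3.** *The law $\Lambda(\pi)$ has a density. If subprobability measures $\pi_n$ converge vaguely to $\pi\ne0$, then $\Lambda(\pi_n)\to\Lambda(\pi)$ in total variation.*

*Proof.* The function $F_\pi$ is analytic. It is not constant, because $\pi*\gamma$ is integrable. So its critical points are isolated, and $\Lambda(\pi)$ has a density.

All derivatives of $\gamma$ vanish at infinity. Hence $\pi_n*\gamma\to\pi*\gamma$ locally uniformly with all derivatives, and $F_{\pi_n}\to F_\pi$ locally in $C^1$.

Given $\varepsilon>0$, choose a continuous $b$ with $0\le b\le\gamma$ and $\int b\ge1-\varepsilon$. Choose it supported in the interiors of finitely many disjoint compact intervals on which $F_\pi'\ne0$. On each interval, $F_{\pi_n}$ is monotone for large $n$, and the change-of-variables densities of the images of $b$ converge pointwise. They have equal masses, so Scheffé's lemma gives convergence in $L^1$. The remaining mass contributes at most $\varepsilon$. ∎

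**Choosing the modes.** Choose $R_0$ with $\Pr(|G|>R_0)<\delta$, and take the instance of part (a) with $d=\tau=1$. Write its targets as $\tilde\pi_\theta*\gamma$.

For $\ell\in[1,\infty]$, let $\tilde\pi_\theta^\ell$ be the law of $z/\ell$ when $z\sim\tilde\pi_\theta$, with $\tilde\pi_\theta^\infty=\delta_0$. By Lemma A.3, the curve $\ell\mapsto\Lambda(\tilde\pi_\theta^\ell)$ lies in the separable space $C([1,\infty];L^1)$ and depends continuously on $\theta$.

The mean of this curve is constantly $\gamma$. For finite $\ell$, this is the equality of laws in part (a), with $\tau=0$ and $\sigma=\ell$. For $\ell=\infty$ it is immediate. By the strong law there are $\theta_1,\dots,\theta_N$ such that, writing $\pi_i=\tilde\pi_{\theta_i}$,
$$\delta_1:=\sup_{\ell\in[1,\infty]}\mathrm{TV}\Big(\frac1N\sum_i\Lambda(\pi_i^\ell),\gamma\Big)<\delta,\qquad\frac1N\sum_i(\pi_i*\gamma)([-R_0,R_0])<\delta.\tag{14}$$

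For $L>0$, define
$$p=\frac1N\sum_i\mathcal N(iL,1),\qquad q=\frac1N\sum_i(\pi_i*\gamma)(\cdot-iL),\qquad A=\mathbb R\setminus\bigcup_i[iL-R_0,iL+R_0].$$
Then $p(A)<\delta$. By (14), $q(A)>1-\delta$ for large $L$.

**Uniformity in the noise level.** Let $\ell=\sqrt{1+\sigma^2}$. Given the anchor component $i$, we have $X=iL+\ell G$. Multiply both outputs by $\ell/\sigma$, which does not change total variation. Their conditional laws become $\Lambda(a_i)$ and $\Lambda(b_i)$, where
$$a_i=\frac1N\sum_j\delta_{(j-i)L/\ell},\qquad b_i=\frac1N\sum_j\pi_j^\ell\big(\cdot-(j-i)L/\ell\big).$$

Take any sequences $L_n\to\infty$ and $\ell_n\ge1$. Pass to a subsequence with $\ell_n\to\ell_*\in[1,\infty]$ and $L_n/\ell_n\to c\in[0,\infty]$.

- If $c=\infty$, then $a_i\to\delta_0/N$ and $b_i\to\pi_i^{\ell_*}/N$ vaguely. By Lemma A.3 and (14), the distance between the two output laws has a limit of at most $\delta_1$.
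- If $c<\infty$, then $\ell_*=\infty$. Both $a_i$ and $b_i$ converge to $\frac1N\sum_j\delta_{(j-i)c}$. By Lemma A.3, the distance tends to zero.

Thus the supremum of the distance over $\sigma$ has limit superior at most $\delta_1<\delta$ as $L\to\infty$. Any sufficiently large $L$ proves the claim. ∎

### A.7 Proof of Proposition 7

Since $\Phi=\mathbb E[\xi\mid X,\theta]$, it is square integrable. In each case $\hat\Phi$ has the same law, so it is square integrable too. Write $p$ for the noisy anchor density $(p_\theta)_\sigma$.

**(a)** The law of $(\theta,X,\Phi)$ is concentrated on the graph of the anchor predictor. The same is then true of $(\theta,X,\hat\Phi)$.

**(b)** Orthogonality gives $\mathbb E|\hat\Phi-\Phi|^2=\mathbb E|\hat\Phi-\xi|^2-\mathbb E|\Phi-\xi|^2=0$.

**(c)** We combine score matching (Hyvärinen, 2005) with the idea of showing the discriminator two samples (Lin et al., 2018). Let $\gamma_h$ be the density of $\mathcal N(0,h^2I)$, and consider
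$$\mathbb E\big[\gamma_h(X-X')|\hat\Phi|^2+2\sigma\nabla\gamma_h(X-X')\cdot\hat\Phi\big].$$
Integrating out $X'$ replaces $\gamma_h(X-X')$ by $(\gamma_h*p)(X)$. This function and its gradient are bounded uniformly in $h$ and $\theta$. Since $\sigma\nabla p(X)=-p(X)\Phi$, the limit as $h\to0$ is
$$\mathbb E\big[p(X)\big(|\hat\Phi-\Phi|^2-|\Phi|^2\big)\big].$$
By assumption, replacing $\hat\Phi$ by $\Phi$ gives the same value. So $\mathbb E[p(X)|\hat\Phi-\Phi|^2]=0$, and $p>0$ gives the claim.

**(d)** Write $q=(q_\theta)_\sigma$. The random densities $p$ and $q$ take finitely many values. Distinct noisy densities have distinct analytic predictors, which agree only on a null set.

For each such value $\pi$, restrict the two joint laws to the graph of its predictor. This gives
$$\mathbb E\big[p(x)\mathbf 1\{q=\pi\}\big]=\Pr(p=\pi)\,\pi(x)\quad\text{for almost every }x.$$
Integrating in $x$ shows that $p$ and $q$ have the same law. The identity then says that $\mathbb E[p\mid q]=q$. Noisy densities lie in $L^2(\mathbb R^d)$, so
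$$\mathbb E\|p-q\|_2^2=\mathbb E\|p\|_2^2-\mathbb E\|q\|_2^2=0.$$
Hence $p=q$ almost surely, and $\hat\Phi=\Phi$. ∎
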